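# How Many Correlated Agents Can Multi-Agent Online Meta-Learning Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Dedeoglu and Zhang showed that $N$ agents who communicate once per iteration gain a factor $\sqrt N$ in distributed online convex optimization (OCO) and in online meta-learning. Their analysis needs the agents' data to be independent. We determine how far both speedups extend when an unknown group of at most $k\le N/2$ agents is dependent. Every agent is honest and receives an i.i.d. stream from the same distribution. Once the horizon $T$ exceeds a fixed power of $N$, the minimax regret per agent in distributed OCO and the minimax network-level regret in meta-learning have the respective orders

$$\sqrt T\left(\frac1{\sqrt N}+\frac{k}{N\ln^{3/2}(e+k^2/N)}\right)\qquad\text{and}\qquad \frac1{\sqrt T}\left(\frac1{\sqrt N}+\frac{k^2}{N^2\ln^{7/2}N}\right).$$

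Both rates are tight up to absolute constants, in every dimension and on every connected network. The first speedup therefore survives exactly when $k=O(\sqrt N)$, and the second exactly when $k=O(N^{3/4}\ln^{7/4}N)$. If one percent of the agents may be dependent, both gains are only polylogarithmic.

**Keywords:** multi-agent network, online meta-learning, distributed online convex optimization, dependent data, minimax lower bounds

## 1 Introduction

An online meta-learner uses past tasks to choose an initialization and a learning rate for the next task [2]. A lone agent needs many tasks before these choices are good. Lin, Dedeoglu and Zhang [1] proposed to shorten this cold start by letting $N$ agents exchange one message with their neighbors per task. For $N=o(T^{1/3})$, they obtain regret $O(\sqrt{T/N})$ per agent in distributed OCO. From this they derive a meta-learning guarantee whose vanishing term is $O((1+1/V)/\sqrt{NT})$, where $V$ measures the spread of the task optima.

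The stated hypothesis in [1] is that all losses have the same distribution. Independence across agents enters in the proof, where the variance of the average gradient is bounded by $\sigma^2/N$. Yet the motivating example is a team of robots in one environment, and some of those robots may be reacting to the same events without knowing it. They hold no wrong data, and one might expect a long horizon to reveal who they are. This leads to two questions. *(1) How many agents may be dependent before the speedups are lost? (2) What is the best speedup beyond that point?*

We answer both. Our contributions are the following.

- We construct a group of dependent agents that masks the information held by the independent majority, although every stream has exactly the correct law (Proposition 1).
- We determine the minimax regret of distributed OCO under the moment assumptions of [1] (Theorem 1). Honest dependent agents turn out to cost as much as Byzantine agents are known to cost, up to a factor $\ln^{3/2}N$.
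- We determine the minimax network-level regret of the meta-learning framework of [1] (Theorem 2). For independent agents, this removes the factor $1/V$ and shows that the resulting rate is optimal. The same rate persists up to $k\asymp N^{3/4}\ln^{7/4}N$ and no further.

Section 2 reviews related work. Section 3 gives the model and two tools. Sections 4 and 5 treat distributed OCO and meta-learning, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

*Online meta-learning and distributed OCO.* The framework of [1] extends ARUBA [2]. For one agent, its vanishing term is $\tilde O(T^{-1/4})$ in the worst case over $V$ [1, Proposition 1]. Linear speedup for independent samples goes back to the mini-batch method of Dekel et al. [3]. Kluger, Attia and Koren [4] recently determined, up to logarithms, how many workers linear-span decentralized methods can use. With adversarial losses and first-order feedback, collaboration does not help [5].

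*Dependent and corrupted data.* Janson [6] and Wang, Guo and Ramon [7] bound the error of averages of dependent samples. The weights in [7] are computed from a known dependence structure. With a fraction $\varepsilon$ of Byzantine agents, an optimization error of order $\varepsilon/\sqrt T$ is unavoidable [8, 9]. Those lower bounds give the faulty agents a different distribution, which our model forbids.

*One-sided contamination.* The closest work is that of Carpentier, Delattre, Roquain and Verzelen [10]. They estimate the smallest mean of $N$ independent Gaussians, of which $k$ are shifted upward, and find the same $\ln^{-3/2}$ factor as in Theorem 1. Our Lemma 1 adapts their estimator, which inverts tests built from Chebyshev polynomials of exponentials. Moment matching is also a standard lower-bound technique [10, 11, 12].

Three things are new here. We show that dependence alone can simulate one-sided contamination, we give a converse reduction, and we extend the estimator to vectors with no dependence on the dimension. That extension uses the Drury–Arveson norm [13] and the familiar intersection of directional confidence slabs [14]. Reweighting data by multiplicative updates is an idea from robust mean estimation [15].

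## 3 Multi-Agent Learning with a Hidden Group

### 3.1 Problem Formulation

There are $N\ge2$ agents on a connected graph of diameter $Q<N$, and decisions lie in $\mathbb R^d$. After each iteration or task, an agent may send $O(d)$ numbers to each neighbor. Our algorithms use a fixed breadth-first spanning tree. A sum reaches its root in $Q$ steps, a reply returns in $Q$ more, and successive sums are pipelined. Our lower bounds allow randomized algorithms in which every agent sees all past data of the network.

Arrange the data in an array with one row per time step and one column per agent.

**Definition 1.** The array is *$k$-coupled* if:

1. its rows are i.i.d.;
2. all its entries have the same law;
3. for some set $\mathcal C$ of at most $k$ agents, the entries of a row outside $\mathcal C$ and the tuple of its entries in $\mathcal C$ are mutually independent.

Agents outside $\mathcal C$ are called *free*. We assume $1\le k\le N/2$, so $k=1$ is full independence. Algorithms know $N,k,T$ and the problem constants, but not $\mathcal C$. The letters $c,C$ denote positive absolute constants, and $K$ is a logarithmic parameter fixed separately in each construction. Put

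$$\Phi=\frac1{\sqrt N}+\frac{k}{N\ln^{3/2}(e+k^2/N)},\qquad \Psi=\frac1{\sqrt N}+\frac{k^2}{N^2\ln^{7/2}N}.$$

### 3.2 What the Group Can Hide

Both lower bounds come from the following example.

**Proposition 1.** *Let $T\ge N^3$ and $K=\lceil\ln(e+k^2/N)\rceil$. Let $(\lambda_0,\lambda_1)$ be either*

$$\Big(\frac1N,\ \frac3{2N}\Big)\qquad\text{or}\qquad\Big(\frac K{16},\ \frac K{16}+\frac{k}{2240NK}\Big).$$

*For $h\in\{0,1\}$, there is a prior on $k$-coupled laws of binary $T\times N$ arrays with entry mean $p_h=1-e^{-\lambda_h/T}$, such that the two mixtures are within total variation distance $2/3$.*

The group is divided into blocks, and each block receives some of its events from a shared source. If that source happens to stay silent, the block looks like a set of independent agents with too low an event rate. We use such blocks to match moments. Prescribing which sources stay silent would have tiny probability. Instead, we create enough blocks of each type that one additional silent block goes unnoticed.

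### 3.3 What the Agents Can Recover

Call an entry *solo* if it is the only nonzero entry of its row. The root can collect all row sums and solo entries by summing, in each row, the entries, the number of nonzero entries, and their indices.

Keep the first $n'\sim\mathrm{Poisson}(n)$ rows. By Poisson splitting, the solo entries of different agents form *independent* Poisson processes, even inside $\mathcal C$. Let $\mu_i$ be their intensities. Let $\mu$ be $n$ times the law of an entry, restricted to nonzero values, and let $p$ be the probability that an entry is nonzero. Then

$$\mu_i\le\mu\ \text{ for all }i,\qquad \mu_i\ge(1-Np)\mu\ \text{ for free }i.\tag{1}$$

Dependence has thus become a one-sided perturbation, which the next lemma corrects.

**Lemma 1.** *Fix $\varepsilon\in(0,1/2]$, $s>0$, an integer $J\ge1$ and $\Lambda\in(0,\infty]$. Put $\beta=e^{-\Lambda/s}$. There is a function $\hat\lambda(\hat\eta_1,\dots,\hat\eta_J)$ with the following property. Suppose that $0\le x_i\le\lambda\le\Lambda$ for all $i$, and that $x_i\ge\lambda-\zeta$ for at least $(1-\varepsilon)N$ indices, where $0\le\zeta\le s$. If*

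$$e^{-j\lambda/s}\Big|\hat\eta_j-\frac1N\sum_{i=1}^Ne^{jx_i/s}\Big|<\varepsilon\Big(\frac{1-\beta}{250}\Big)^J\qquad(1\le j\le J),\tag{2}$$

*then $|\hat\lambda-\lambda|\le\zeta+4\varepsilon\min(s,\Lambda)/J^2$.*

## 4 Distributed Network-Level Online Convex Optimization

Agent $i$ plays $x_{t,i}$ in a compact convex set $\mathcal K$ of diameter $D$ and then receives the loss $f_{t,i}$. The losses are $k$-coupled. Their mean is $F$, and $x^*$ minimizes $F$ on $\mathcal K$. The regret is

$$\mathbf R=\frac1N\sum_{i=1}^N\sum_{t=1}^T\big(f_{t,i}(x_{t,i})-f_{t,i}(x^*)\big).$$

We keep Assumptions 1 and 2 of [1], in the following notation.

**Assumption 1.** Each loss is convex and $L$-smooth. For some $0<\sigma\le M$ and all $x\in\mathcal K$,

$$\mathbb E\|\nabla f_{t,i}(x)\|^2\le M^2,\qquad \mathbb E\|\nabla f_{t,i}(x)-\nabla F(x)\|^2\le\sigma^2.$$

### 4.1 The Algorithm

Dependence among moderate gradients can be learned and down-weighted. Rare large gradients need separate treatment. Fix a common starting point $x_1$ and set

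$$a=2M+2\sigma T^{1/4},\qquad B=a+LD,\qquad Y_{t,i}=\nabla f_{t,i}(x_1)\,\mathbf 1\{\|\nabla f_{t,i}(x_1)\|>a\}.$$

Since $a\ge2\|\nabla F(x_1)\|$, we have $\|Y_{t,i}\|\le2\|\nabla f_{t,i}(x_1)-\nabla F(x_1)\|$. Hence a generic entry $Y$ satisfies

$$\mathbb E\|Y\|^2\le4\sigma^2,\qquad \mathbb E\|Y\|\le2\sigma T^{-1/4},\qquad \mathbb P(Y\ne0)\le T^{-1/2}.\tag{3}$$

The remainder $\nabla f_{t,i}(x)-Y_{t,i}$ has norm at most $B$ and variance at most $9\sigma^2$.

**Algorithm 1.** In epoch $\ell=1,2,\dots$, all agents play $x_\ell$ for $4Q$ iterations.

1. Agent $i$ averages $\nabla f_{t,i}(x_\ell)-Y_{t,i}$ over the first $Q$ iterations, and separately over the next $Q$. Let $g_{\ell,i}$ and $\Delta_{\ell,i}$ be half the sum and half the difference of these averages.
2. The root collects $g_\ell=\sum_iq_{\ell,i}g_{\ell,i}$ and $\Delta_\ell=\sum_iq_{\ell,i}\Delta_{\ell,i}$. The weights sum to one, and $q_{\ell,i}\propto\exp(-B^{-2}\sum_{l<\ell}\langle\Delta_{l,i},\Delta_l\rangle)$.
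3. The root computes the estimate $\widehat Y_\ell$ of $\mathbb EY$ given by Lemma 3 with $n=Q\ell$.
4. With $\gamma_\ell=D^{-1}(B^2+\sum_{l<\ell}\|\Delta_l\|^2)^{1/2}$, the root broadcasts $\Delta_\ell$ and the projected step
$$x_{\ell+1}=\Pi_{\mathcal K}\Big(x_\ell-\frac{g_\ell+\widehat Y_\ell}{L+\gamma_\ell}\Big).$$

### 4.2 Performance Analysis

We first separate the two sources of error.

**Lemma 2.** *For $T\ge N^3$, Algorithm 1 satisfies*

$$\mathbb E\mathbf R\le C\sigma D\sqrt{T/N}+CQBD+4QD\sum_{\ell\le T/(4Q)}\mathbb E\|\widehat Y_\ell-\mathbb EY\|.$$

The last term contains the whole cost of the hidden group.

**Lemma 3.** *Let $T\ge N^6$ and $1\le n\le T/4$. From the row sums and solo entries of the first $2n$ rows of $(Y_{t,i})$, one can compute $\widehat Y$ with*

$$\mathbb E\|\widehat Y-\mathbb EY\|\le C\sigma\big(\Phi/\sqrt n+NT^{-3/4}+1/n\big).$$

These lemmas and Proposition 1 give the minimax regret.

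**Theorem 1.** *Under Assumption 1, the following hold for every $\mathcal K$ and every connected network.*

*(a) If $T\ge N^3$, every algorithm has $\mathbb E\mathbf R\ge c\,\sigma D\,\Phi\sqrt T$ on some $k$-coupled instance with linear losses.*

*(b) If $T\ge N^6$, Algorithm 1 has $\mathbb E\mathbf R\le C\sigma D\,\Phi\sqrt T+CQ(MD+LD^2)$ on every $k$-coupled instance.*

Two simpler variants cover all horizons considered in [1].

**Proposition 2.** *Let $T\ge N^3$. Up to the additive term $CQ(MD+LD^2)$, equal weights attain expected regret $C\sigma D(N^{-1/2}+k/N)\sqrt T$. If all gradients have norm at most $M$ almost surely, then $C\sigma D\sqrt{T/N}$ is attainable for every $k\le N/2$, up to the same term.*

**Remark 1.** (1) For $T\ge N^3$ and fixed problem constants, regret $O(\sqrt{T/N})$ is attainable if and only if $k=O(\sqrt N)$. Thus no method tolerates a group of larger order than equal weighting does. (2) Beyond this threshold, the term $k\sqrt T/N$ can be reduced by exactly the logarithmic factor in $\Phi$, at least for $T\ge N^6$. (3) The lower bound uses rare large gradients, which the assumptions of [1] permit. Proposition 2 shows that they are needed.

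## 5 Multi-Agent Online Meta-Learning

We use the framework of [1] with the Euclidean regularizer. Let $\Theta$ be compact and convex, with $H^2=\max_{\theta,\theta'\in\Theta}\frac12\|\theta-\theta'\|^2>0$. A task consists of $m$ convex $G$-Lipschitz losses, and its optimum $\theta^*_{t,i}$ is available when it ends. The tasks are $k$-coupled.

Before task $t$, agent $i$ chooses $\phi_{t,i}\in\Theta$ and $v_{t,i}>0$. It runs projected online gradient descent from $\phi_{t,i}$ with learning rate $v_{t,i}/(G\sqrt m)$. Its regret on the task is at most

$$\hat{\mathbf R}_{t,i}=G\sqrt m\left(\frac{\|\theta^*_{t,i}-\phi_{t,i}\|^2}{2v_{t,i}}+v_{t,i}\right).$$

Let $V^2=\min_\phi\mathbb E\frac12\|\theta^*_{t,i}-\phi\|^2$. The infimum of $\mathbb E\hat{\mathbf R}_{t,i}$ over fixed pairs $(\phi,v)$ is $2VG\sqrt m$. The *network-level regret* of [1, Eq. (3)] therefore has expectation

$$\mathbb E\mathbf R_{out}=\frac1{NT}\sum_{i,t}\mathbb E\hat{\mathbf R}_{t,i}-2VG\sqrt m.$$

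### 5.1 The Algorithm

Rescale so that $H=1$. After task $2r$, agent $i$ privately draws a bit with success probability $\frac14\|\theta^*_{2r,i}-\theta^*_{2r-1,i}\|^2$. These bits form a $k$-coupled array with mean $p=V^2$.

For $n\ge N^2$, we estimate $\lambda=np$ by a statistic $Z$. Let $S_i$ count the ones of agent $i$ in the first $n$ rows, and let $X_i$ count its solo ones in the first $n'\sim\mathrm{Poisson}(n)$ rows. Write $\bar S,\bar X$ for the averages over agents. If $N$ is below a sufficiently large absolute constant, take $Z=\bar S$. Otherwise put

$$K=\lfloor(\ln N)/46\rfloor,\qquad\varepsilon=\max(k/N,N^{-1/4}).$$

Let $\Lambda=2^{\lceil\log_2(8\bar X)\rceil}$ and $\tau=\min(1,\Lambda/K)$. Compute $\hat\lambda$ from Lemma 1 with

$$s=\sqrt{K\Lambda},\qquad J=\lceil K\tau^{1/8}\rceil,\qquad\hat\eta_j=\frac1N\sum_i(1+j/s)^{X_i}.$$

Let $Z'$ be the projection of $\hat\lambda$ onto $[\bar X,(1+2\varepsilon)\bar X]$, with $Z'=0$ if $\bar X=0$. Set $Z=\bar S$ if $\bar S>K^7$, and $Z=Z'$ otherwise.

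**Algorithm 2.** For $t<8$, use any initialization and $v_{t,i}=1$. For $t\ge8$, put $n=\lfloor t/8\rfloor$.

1. Agent $i$ sets $\phi_{t,i}$ to the average of its own optima in tasks $4n+1,\dots,5n$.
2. If $n<N^2$, it sets $v_{t,i}=\sqrt{(S_i+1)/n}$.
3. Otherwise it uses the value broadcast by the root. This is $\sqrt{(Z+1/N)/n}$ if $n'\le2n$, and $1$ if $n'>2n$.

Step 3 uses only the first $4n$ tasks. The value arrives in time because $4n+2Q\le t$.

### 5.2 Performance Analysis

The next lemma measures the error of $Z$ by its effect on the learning rate.

**Lemma 4.** *For $n\ge N^2$ and every $p\in[0,1]$,*

$$\mathbb E\,\frac{\big(\sqrt{Z+1/N}-\sqrt\lambda\big)^2}{\sqrt{Z+1/N}}\le C\Psi.$$

*For a single agent, with $N=1$ and $Z=S_1$, the left side is at most $C$.*

**Theorem 2.** *Let $T\ge N^3$. For every $\Theta$ and every connected network,*

$$c\,GH\,\Psi\sqrt{\frac mT}\ \le\ \inf_{\text{meta-learners}}\ \sup_{k\text{-coupled tasks}}\mathbb E\mathbf R_{out}\ \le\ C\,GH\,\Psi\sqrt{\frac mT}.$$

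*Algorithm 2 attains the upper bound. In particular, its expected agent-task-averaged regret is at most $G\sqrt m\,(2V+CH\Psi/\sqrt T)$.*

**Remark 2.** (1) The rate $1/\sqrt{NT}$ holds uniformly in $V$ if and only if $k=O(N^{3/4}\ln^{7/4}N)$. When $k$ is a constant fraction of $N$, collaboration gains a factor $\Theta(\ln^{7/2}N)$. (2) The hard instances contain only two different tasks, one of them rare, so no unbounded data are involved. (3) The lower bound concerns $\mathbf R_{out}$, the objective that the framework minimizes, in the worst case over $V$. It makes no claim about other within-task learners.

## 6 Conclusion

The speedups of [1] extend to hidden dependent groups of size $\sqrt N$ in distributed OCO and $N^{3/4}\ln^{7/4}N$ in meta-learning, and to no larger order. We have also found the optimal rates beyond these thresholds. The constants are not optimized, and the logarithmic gains matter only for very large $N$. We leave open whether Theorem 1(b) holds for $N^3\le T<N^6$, and whether the estimator of Lemma 3 can be made efficient in high dimension.

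# Appendix

## A Preliminaries

We use the following standard facts.

**(F1)** The total variation distance between product measures is at most the square root of the sum of the $\chi^2$-divergences of their factors, each taken in either direction. This follows from subadditivity of squared Hellinger distance.

**(F2)** A Poisson process $\Xi$ with finite intensity $\nu$ satisfies $\mathbb E\prod_{y\in\Xi}(1+f(y))=\exp\int f\,d\nu$ for integrable $f$.

**(F3)** A binomial or Poisson variable with mean $b$ is at most $b/2$ with probability at most $e^{-b/8}$.

**(F4)** Suppose two data distributions are within total variation distance $2/3$. Suppose every decision has nonnegative losses under the two hypotheses, with sum at least $\gamma$. Then every decision rule has expected loss at least $\gamma/6$ when the hypothesis is chosen uniformly.

**(F5)** If $q_{\ell,i}\propto\exp(-\eta\sum_{l<\ell}z_{l,i})$, then every probability vector $q^*$ satisfies the exponential-weights bound (see [16])

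$$\sum_\ell\langle q_\ell-q^*,z_\ell\rangle\le\frac{\mathrm{KL}(q^*\|q_1)}\eta+\frac\eta2\sum_\ell\|z_\ell\|_\infty^2.$$

## B Proofs for Section 3

### B.1 Proof of Proposition 1

We give each agent a Poisson process of rate $\lambda_h$ on $[0,1]$, called its *record*. Entry $(t,i)$ equals one if record $i$ has a point in $((t-1)/T,t/T]$. It suffices to compare the joint laws of the records. Write $\mathsf P_x$ for the law of a Poisson process of rate $x$.

For the first pair, take independent records. By superposition, the two laws can be coupled to agree with probability $e^{-1/2}>1/3$. We now treat the second pair.

*Step 1: interpolation weights.* Put

$$\rho=\frac k{140N},\qquad\delta=\frac{\rho}{16K}=\lambda_1-\lambda_0,\qquad u_j=\frac{j^2}{16K}\in[0,\lambda_0]\quad(0\le j\le K).$$

By Lagrange interpolation, every polynomial $P$ of degree at most $K$ satisfies

$$P(-\delta)=\sum_{j=0}^Kc_jP(u_j),\qquad c_j=\prod_{l\ne j}\frac{-\rho-l^2}{j^2-l^2}.\tag{4}$$

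The sign of $c_j$ is $(-1)^j$, and $c_0=\prod_{l=1}^K(1+\rho/l^2)\in[1,1.01]$. For $j\ge1$ we have $\prod_{l\ne j}|j^2-l^2|=(K+j)!(K-j)!/2$. Therefore

$$|c_j|=\frac{2\rho c_0}{j^2+\rho}\prod_{l=1}^j\Big(1-\frac j{K+l}\Big)\le\frac{2\rho c_0}{j^2}e^{-8u_j}.$$

Set $n_j=\lceil j^2e^{4u_j}/\sqrt K\rceil$ for $j\ge1$. Comparing sums with Gaussian integrals, and using $e^u-1\le ue^u$, gives

$$\sum_{j=1}^Kn_j|c_j|\le2\rho c_0\Big(\frac{\pi^2}6+\sqrt\pi\Big)\le7\rho,\tag{5}$$

$$\sum_{j=1}^K\frac{e^{u_j}-1}{n_j}\le\frac1{16\sqrt K}\sum_{j=1}^Ke^{-3u_j}\le\frac18\sqrt{\frac\pi3}<0.36^2.\tag{6}$$

*Step 2: the priors.* Under hypothesis $h$, for each $1\le j\le K$, create $n_j$ blocks of type $j$ if $j\equiv h\pmod2$, and $n_j-1$ blocks otherwise. Each block of type $j$ has weight $|c_j|$. Add a free class, with weight $c_0$ if $h=0$ and weight $1$ if $h=1$. Since $\sum_jc_j=1$, the total weight $W\ge1$ is the same under both hypotheses.

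Assign the agents independently to the blocks or the free class, with probabilities proportional to the weights. A free agent receives a private Poisson process of rate $\lambda_h$. An agent in a block of type $j$ receives the union of:

- a private process of rate $\lambda_0-u_j$;
- a process of rate $u_j$ shared by its block;
- if $h=1$, a process of rate $\delta$ shared by all blocks.

All these sources are independent. For each fixed assignment, every record has law $\mathsf P_{\lambda_h}$ and the rows are i.i.d. The array is $k$-coupled whenever at most $k$ agents are assigned to blocks. By (5) and Markov's inequality, this fails with probability at most $1/20$.

Our priors are the assignments conditioned on this event. Conditioning changes each mixture by at most $1/20$ in total variation, so we compare the unconditioned mixtures.

*Step 3: coupling the shared sources.* Call a block *silent* if its source of rate $u_j$ has no point. The number of nonsilent blocks of type $j$ is binomial, with success probability $1-e^{-u_j}$ and either $n_j-1$ or $n_j$ trials. The ratio of these two probability functions at $b$ is $(n_j-b)e^{u_j}/n_j$. Their $\chi^2$-divergence is therefore $(e^{u_j}-1)/n_j$.

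By (6) and (F1), all these counts can be coupled to agree with probability at least $0.64$. Given the counts, the sources of the nonsilent blocks have the same law under both hypotheses. So, except with probability $0.36+\delta$, the nonsilent blocks agree up to relabeling and the source of rate $\delta$ is empty.

*Step 4: comparing the records.* Condition on shared sources with these properties. Under hypothesis $h$, the records are now i.i.d. with some law $\mathsf Q_h$. The contributions of nonsilent blocks cancel, and the numbers of silent blocks of each type differ by one. Thus

$$\mathsf Q_1-\mathsf Q_0=\frac1W\Big(\mathsf P_{\lambda_0+\delta}-\sum_{j=0}^Kc_j\mathsf P_{\lambda_0-u_j}\Big),\qquad\mathsf Q_0\ge\frac1W\mathsf P_{\lambda_0}.$$

In $L^2(\mathsf P_{\lambda_0})$, the densities of $\mathsf P_{\lambda_0+x}$ and $\mathsf P_{\lambda_0+y}$ have inner product $e^{xy/\lambda_0}$. Expanding this exponential yields

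$$\chi^2(\mathsf Q_1\|\mathsf Q_0)\le\sum_{r\ge0}\frac{b_r^2}{r!\,\lambda_0^r},\qquad b_r=\delta^r-\sum_jc_j(-u_j)^r.$$

By (4), $b_r=0$ for $r\le K$. For $r>K$, (5) and $\delta\le\rho\lambda_0$ give $|b_r|\le8\rho\lambda_0^r$. Hence

$$N\chi^2(\mathsf Q_1\|\mathsf Q_0)\le64N\rho^2\sum_{r>K}(e/16)^r\le64N\rho^2e^{-K}<0.06^2.$$

By (F1), the distance between the two conditioned mixtures is at most $0.1+0.36+\delta+0.06<2/3$. ∎

### B.2 Proof of Lemma 1

Let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$. It is bounded by one in absolute value on $[-1,1]$ and satisfies $\mathsf T_J(1+y)\ge1+J^2y$ for $y\ge0$. The absolute values of its coefficients sum to at most $3^J$. Hence

$$P(z):=\mathsf T_J\Big(\frac{2z-1-\beta}{1-\beta}\Big)=\sum_{j=0}^Ja_jz^j\quad\text{has}\quad\sum_j|a_j|\le\Big(\frac{12}{1-\beta}\Big)^J.$$

With $\hat\eta_0=1$, put

$$\hat U(b)=\sum_ja_je^{-jb/s}\hat\eta_j,\qquad U(b)=\frac1N\sum_iP\big(e^{(x_i-b)/s}\big).$$

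Define $\hat\lambda$ as the supremum of the real $b\in[0,\Lambda]$ with $\hat U(b)>1+\varepsilon$, or zero if there are none.

Let $b_*=\lambda-\zeta-4\varepsilon\min(s,\Lambda)/J^2$, so that $b_*\ge\lambda-3s$. Since $12e^3<250$, condition (2) gives $|\hat U(b)-U(b)|<\varepsilon$ for all $b\ge b_*$.

For $b\in[\lambda,\Lambda]$, all arguments of $P$ lie in $[\beta,1]$, so $U(b)\le1$. This proves $\hat\lambda\le\lambda$.

It remains to show $\hat\lambda\ge b_*$, and we may assume $b_*\ge0$. At $b=b_*$, all arguments are at least $\beta$, so every value of $P$ is at least $-1$. Because $1-\beta\le\min(1,\Lambda/s)$, at least $(1-\varepsilon)N$ arguments are at least $1+4\varepsilon(1-\beta)/J^2$. At those arguments $P\ge1+8\varepsilon$. Therefore

$$U(b_*)\ge(1-\varepsilon)(1+8\varepsilon)-\varepsilon\ge1+2\varepsilon,$$

and $\hat U(b_*)>1+\varepsilon$. ∎

## C Regret Analysis for Distributed OCO

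### C.1 Proofs of Lemma 2 and Proposition 2

Let $\bar\ell=\lfloor T/(4Q)\rfloor$ and $\xi_\ell=g_\ell+\mathbb EY-\nabla F(x_\ell)$. Condition on the earlier epochs. Then $q_\ell,\gamma_\ell,x_\ell$ are fixed and the two batches are i.i.d. So $\xi_\ell$ has conditional mean zero and the same conditional second moment as $\Delta_\ell$.

Convexity and smoothness give

$$F(x_{\ell+1})-F(x^*)\le\langle\nabla F(x_\ell),x_{\ell+1}-x^*\rangle+\tfrac L2\|x_{\ell+1}-x_\ell\|^2.$$

By the optimality condition for the projection and Young's inequality, as in [3], the right side is at most

$$\frac{L+\gamma_\ell}2\big(\|x_\ell-x^*\|^2-\|x_{\ell+1}-x^*\|^2\big)+\frac{\|\xi_\ell\|^2}{2\gamma_\ell}+\langle\xi_\ell,x^*-x_\ell\rangle+D\|\widehat Y_\ell-\mathbb EY\|.$$

Sum over $\ell$, using that $\gamma_\ell$ is nondecreasing and $F(x_1)-F(x^*)\le MD$. This gives

$$\frac{\mathbb E\mathbf R}{4Q}\le MD+\frac{D^2}2(L+\mathbb E\gamma_{\bar\ell})+\sum_{\ell\le\bar\ell}\mathbb E\left[\frac{\|\Delta_\ell\|^2}{2\gamma_\ell}+D\|\widehat Y_\ell-\mathbb EY\|\right].\tag{7}$$

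Let $A=\sum_{\ell\le\bar\ell}\|\Delta_\ell\|^2$. Since $\|\Delta_\ell\|\le B$, we have $D^2\gamma_\ell^2\ge\sum_{l\le\ell}\|\Delta_l\|^2$. The terms of (7) involving $\gamma$ therefore total at most $DB/2+\frac32D\sqrt{\mathbb EA}$.

To bound $A$, let $q^*$ be uniform on the free agents and put $\Delta_\ell^*=\sum_iq_i^*\Delta_{\ell,i}$. Apply (F5) with $\eta=B^{-2}$ and $z_{\ell,i}=\langle\Delta_{\ell,i},\Delta_\ell\rangle$. As $\|z_\ell\|_\infty\le B\|\Delta_\ell\|$,

$$A\le\sum_\ell\langle\Delta_\ell^*,\Delta_\ell\rangle+B^2\ln2+\frac A2\le\sum_\ell\|\Delta_\ell^*\|^2+B^2\ln2+\frac{3A}4.$$

Independence of the free agents gives $\mathbb E\|\Delta_\ell^*\|^2\le9\sigma^2/(QN)$. Thus $\mathbb EA\le9\sigma^2T/(Q^2N)+3B^2$. Substituting in (7) proves Lemma 2, because $B\ge M+LD$.

For Proposition 2, replace $Y$ and $\widehat Y_\ell$ by zero. If gradients are bounded by $M$, the same argument applies with $B=M$, keeping the term $LD^2/2$ in (7). For equal weights,

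$$\mathbb E\|\Delta_\ell\|^2\le\varsigma^2:=\frac{\sigma^2(N+k^2)}{2QN^2}.$$

Inequality (7) with the constant choice $\gamma_\ell=\varsigma\sqrt{\bar\ell}/D$ gives the claim. ∎

### C.2 Proof of Lemma 3

Divide every entry by $2\sigma\sqrt n$. Let $\Xi_i,\mu_i,\mu$ be the solo processes and intensities of Section 3.3 for the rescaled array. For now, allow access to all $n'$ rows. By (3), $\int\|y\|^2d\mu\le1$. The quantity to estimate is

$$w^*=\int y\,d\mu=\frac{\sqrt n}{2\sigma}\mathbb EY.$$

Put $\varepsilon=k/N$ and $K=\lfloor\ln(N\varepsilon^2)/30\rfloor$. Let $\bar w$ be the sum of all rescaled entries in the first $n$ rows, divided by $N$. Then

$$\mathbb E\|\bar w-w^*\|^2\le1/N+\varepsilon^2.\tag{8}$$

If $K<1$, this is $O(1/N)$ and $\widehat Y=2\sigma\bar w/\sqrt n$ suffices. Assume $K\ge1$.

*Step 1: a deviation bound in all directions.* For $u\in\mathbb C^d$ and fixed $0\le t\le\sqrt K$, define

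$$\varphi_u(y)=2\|y\|+u^\top y,\qquad\lambda(u)=\int\varphi_u\,d\mu,\qquad\Gamma_i(u)=e^{-t\lambda(u)}\prod_{y\in\Xi_i}\big(1+t\varphi_u(y)\big).$$

We claim that

$$\mathbb E\sup_{\|u\|\le1/2}\Big|\frac1N\sum_i\big(\Gamma_i(u)-\mathbb E\Gamma_i(u)\big)\Big|^2\le\frac{2e^{16K}}N.\tag{9}$$

For an entire function $f(u)=\sum_\alpha f_\alpha u^\alpha$, use the Hilbert norm $\|f\|_*^2=\sum_\alpha|f_\alpha|^2\alpha!/|\alpha|!$. By Cauchy–Schwarz and the multinomial theorem,

$$|f(u)|^2\le\|f\|_*^2\sum_{r\ge0}\|u\|^{2r}\le\tfrac43\|f\|_*^2\qquad(\|u\|\le1/2).\tag{10}$$

Let $z$ be a standard complex Gaussian vector. The monomials $z^\alpha$ are orthogonal, with $\mathbb E|z^\alpha|^2=\alpha!$. Since $1/r!\le e^RR^{-r}$ for every $R>0$,

$$\|f\|_*^2\le e^R\,\mathbb E_z|f(z/\sqrt R)|^2.\tag{11}$$

Fix $i$ and put $A=\int\|y\|\,d(\mu-\mu_i)$, $b=\int y\,d(\mu-\mu_i)$ and $\Sigma=\int yy^\top d\mu$. Then $\|b\|\le A$ and $\operatorname{tr}\Sigma\le1$. By (F2),

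$$\mathbb E|\Gamma_i(u)|^2=\exp\Big(-4tA-2t\operatorname{Re}(u^\top b)+t^2\!\int|\varphi_u|^2d\mu_i\Big),$$

and $\int|\varphi_u|^2d\mu_i\le8+2\bar u^\top\Sigma u$. Take $u=z/\sqrt R$ with $R=tA+8K$. Gaussian integration gives

$$\mathbb E_ze^{-4t\operatorname{Re}(u^\top b)}=e^{4t^2\|b\|^2/R}\le e^{4tA},\qquad\mathbb E_ze^{4t^2\bar u^\top\Sigma u}\le\frac1{1-4t^2/R}\le2.$$

By Cauchy–Schwarz and (11),

$$\mathbb E\|\Gamma_i\|_*^2\le\sqrt2\,e^{R-4tA+8K+2tA}\le\sqrt2\,e^{16K}.$$

The $\Gamma_i$ are independent random elements of a Hilbert space, so their variances add. Together with (10), this proves (9).

*Step 2: directional estimates.* For real $u$ with $\|u\|\le1/2$, the function $\varphi_u$ is nonnegative. By (1) and (3), the numbers $x_i(u)=\int\varphi_u\,d\mu_i$ lie in $[0,\lambda(u)]$. For free agents they are at least $\lambda(u)-\zeta$, where

$$\zeta=\tfrac52N\sqrt n\,T^{-3/4}\le1.$$

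Define $\hat\lambda(u)$ by Lemma 1 with $J=K$, $s=\sqrt K$, $\Lambda=\infty$ and

$$\hat\eta_j(u)=\frac1N\sum_i\prod_{y\in\Xi_i}\big(1+j\varphi_u(y)/s\big).$$

By (F2) and (9), condition (2) holds for all $u$ simultaneously, except with probability at most

$$\frac{2Ke^{16K}250^{2K}}{N\varepsilon^2}\le e^{-K}.$$

When it holds, $|\hat\lambda(u)-\lambda(u)|\le\omega:=\zeta+4\varepsilon K^{-3/2}$ for all $u$.

*Step 3: the vector estimate.* Let $w$ be the vector of least norm such that $|\hat\lambda(u)-\hat\lambda(0)-u^\top w|\le2\omega$ for all rational $u$ with $\|u\|\le1/2$. Take $w=0$ if there is none. On the event of Step 2, $w^*$ is feasible, so $\|w-w^*\|\le8\omega$.

Let $\hat w$ be the projection of $w$ onto the ball of radius $r=\varepsilon K^{3/2}$ around $\bar w$. Comparing with the projection of $w^*$ gives

$$\|\hat w-w^*\|\le\min(\|w-w^*\|,2r)+(\|\bar w-w^*\|-r)_+.$$

By (8), its expectation is at most $8\omega+2re^{-K}+2\varepsilon^2/r\le8\zeta+C\Phi$.

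Output $\widehat Y=2\sigma\hat w/\sqrt n$ if $n'\le2n$, and zero otherwise. The latter event has probability at most $1/n$ and incurs error at most $2\sigma$. ∎

### C.3 Proof of Theorem 1

For (b), Lemmas 2 and 3 give

$$\mathbb E\mathbf R\le C\sigma D\big(\Phi\sqrt T+NT^{1/4}+\ln T\big)+CQ(MD+LD^2).$$

For $T\ge N^6$, both $NT^{1/4}$ and $\ln T$ are $O(\sqrt{T/N})$.

For (a), take either pair in Proposition 1 and call the binary entries $I_{t,i}$. Both pairs satisfy $\lambda_1\le\frac32\lambda_0$ and $\lambda_1\le T/4$. Hence

$$p_1\le\tfrac32p_0,\qquad p_1\le\lambda_1/T\le\tfrac14,\qquad p_1-p_0\ge\tfrac34(\lambda_1-\lambda_0)/T.\tag{12}$$

Let $\bar p=(p_0+p_1)/2$, and let $\mathbf e$ be a unit vector along a diameter of $\mathcal K$. Set

$$f_{t,i}(x)=\frac\sigma{\sqrt{p_1}}(I_{t,i}-\bar p)\langle\mathbf e,x\rangle.$$

Assumption 1 holds because $\mathbb E(I_{t,i}-\bar p)^2=p_h-\bar p(2p_h-\bar p)\le p_1$.

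The two mean losses have opposite slopes. At every $x$, their suboptimalities sum to $\sigma D(p_1-p_0)/(2\sqrt{p_1})$. For a fixed instance, $x_{t,i}$ is independent of row $t$, so its expected regret equals its expected suboptimality. Apply (F4) to each decision and sum. By (12), some instance has

$$\mathbb E\mathbf R\ge c\,\sigma D\sqrt T\,\frac{\lambda_1-\lambda_0}{\sqrt{\lambda_1}}.$$

The two pairs give the two terms of $\Phi$. ∎

## D Regret Analysis for Meta-Learning

### D.1 Proof of Lemma 4

We will show that

$$\mathbb EZ\le3\lambda,\qquad\mathbb P(Z<\lambda/8)\le e^{-N\lambda/32},\tag{13}$$

$$\mathbb E(Z-\lambda)^2\le C\Psi\lambda^{3/2}\qquad\text{if }\lambda\ge1/N.\tag{14}$$

*These bounds suffice.* Put $y=Z+1/N$ and $\mathcal L=(\sqrt y-\sqrt\lambda)^2/\sqrt y$, so that $\mathcal L\le\lambda\sqrt N+\sqrt y$. If $\lambda<1/N$, then (13) gives $\mathbb E\mathcal L\le3/\sqrt N$.

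Let $\lambda\ge1/N$. On $\{Z\ge\lambda/8\}$ we have $\mathcal L\le\sqrt8\,(y-\lambda)^2/\lambda^{3/2}$, which has expectation $O(\Psi)$ by (14). The complementary event contributes at most $3\lambda\sqrt N e^{-N\lambda/32}=O(N^{-1/2})$.

*The plain average.* We have

$$\mathbb E\bar S=\lambda,\qquad\operatorname{Var}\bar S\le\lambda\Big(\frac1N+\frac{k^2}{N^2}\Big),\qquad\mathbb Ee^{\bar S}\le e^{2\lambda}.$$

The last bound follows from Jensen's inequality over the agents. Applying (F3) to the free agents gives $\mathbb P(\bar S<\lambda/8)\le e^{-N\lambda/32}$. This proves (13) and (14) for bounded $N$, and the same argument covers a single agent. From now on $N$ is large. Note that $N^{-1/2}+\varepsilon^2K^{-7/2}=O(\Psi)$.

*Proof of (13).* By (1), the $X_i$ are independent Poisson variables with means $x_i\le\lambda$. Free agents have $x_i\ge\lambda-\zeta$, where $\zeta=\lambda^2/N$. The first bound follows from $Z\le\bar S+2\bar X$.

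If $\lambda>8K^7$, then $Z<\lambda/8$ implies $\bar S<\lambda/8$. If $\lambda\le8K^7$, it implies $\bar X<\lambda/8$. In that case $\mathbb E\bar X\ge(1-\varepsilon)(\lambda-\zeta)\ge\lambda/4$, so (F3) applies to $N\bar X$.

*Proof of (14).* Let $\lambda\ge1/N$. It suffices to bound the mean squared error by $C(\lambda/N+\varepsilon^2\lambda^{3/2}K^{-7/2})$.

First consider the event $\bar S>K^7$, on which $Z=\bar S$. If $\lambda\ge K^7/4$, the variance bound suffices. Otherwise this event contributes at most

$$\mathbb E[\bar S^2;\bar S>K^7]\le K^{14}e^{-K^7}\,\mathbb Ee^{\bar S}\le K^{14}e^{-K^7/2}\le N^{-2}\le\lambda/N.$$

Now consider the event $\bar S\le K^7$, on which $Z=Z'\le2\bar X$. If $\lambda>8K^7$, it has probability at most $e^{-N\lambda/32}$, and $\mathbb E\bar X^4\le C\lambda^4$. By Cauchy–Schwarz it contributes at most $C\lambda^2e^{-N\lambda/64}=O(\lambda/N)$.

It remains to bound the error of $Z'$ when $\lambda\le8K^7$. Here $\zeta^2\le\lambda/N$ and $\operatorname{Var}\bar X\le\lambda/N$. Since $(1+2\varepsilon)(1-\varepsilon)\ge1$, the distance from $\lambda$ to $[\bar X,(1+2\varepsilon)\bar X]$ is at most $\zeta+2|\bar X-\mathbb E\bar X|$. The length of this interval is at most $2\varepsilon\lambda+|\bar X-\mathbb E\bar X|$. Hence

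$$|Z'-\lambda|\le\zeta+3|\bar X-\mathbb E\bar X|+\min(|\hat\lambda-\lambda|,2\varepsilon\lambda).\tag{15}$$

If $\lambda\le K^{-7}$, we are done, because $\lambda^2\le\lambda^{3/2}K^{-7/2}$.

Finally, let $K^{-7}<\lambda\le8K^7$. By Chebyshev's inequality, $|\bar X-\mathbb E\bar X|\le\lambda/8$ except with probability $64K^7/N$. In that event, $\Lambda$ is one of at most five powers of two in $[\lambda,18\lambda]$.

Fix one of these values. Then $\tau\ge K^{-8}$, so $J\le\min(K,2K\tau^{1/8})$. Also $1-\beta\ge\sqrt\tau/2$. Therefore

$$\Big(\frac{250}{1-\beta}\Big)^J\le500^K\exp\big(K\tau^{1/8}\ln(1/\tau)\big)\le e^{10K}.$$

By (F2), $\hat\eta_j$ has mean $N^{-1}\sum_ie^{jx_i/s}$, and

$$\operatorname{Var}(e^{-j\lambda/s}\hat\eta_j)\le e^{\lambda j^2/s^2}/N\le e^K/N.$$

Each inequality in (2) thus fails with probability at most $e^{21K}/(N\varepsilon^2)\le e^{-2K}$.

We have $\zeta\le s$. Checking the cases $\Lambda\le K$ and $\Lambda>K$ separately gives $\min(s,\Lambda)/J^2\le\Lambda^{3/4}K^{-7/4}$. Lemma 1 and a union bound over $j$ and the five values now show that

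$$|\hat\lambda-\lambda|\le\zeta+C\varepsilon\lambda^{3/4}K^{-7/4},$$

except with probability $64K^7/N+5Ke^{-2K}=O(K^{-7})$. The exceptional event contributes $O(K^{-7}\varepsilon^2\lambda^2)=O(\varepsilon^2\lambda^{3/2}K^{-7/2})$ to the second moment of the last term in (15). This proves (14). ∎

### D.2 Proof of Theorem 2

Rescale so that $H=1$, and divide all regrets by $G\sqrt m$.

*Upper bound.* For $t\ge8$, the variables $v_{t,i}$, $\phi_{t,i}$ and $\theta^*_{t,i}$ depend on disjoint sets of task rows, so they are independent. Moreover, $\mathbb E\frac12\|\theta^*_{t,i}-\phi_{t,i}\|^2=V^2(1+1/n)$. As $V\le1$,

$$\mathbb E\hat{\mathbf R}_{t,i}-2V\le\frac2n+2\,\mathbb E\frac{(v_{t,i}-V)^2}{v_{t,i}}.$$

By Lemma 4, this is $O(n^{-1/2})$ when $n<N^2$. When $n\ge N^2$, it is $O(\Psi/\sqrt n)$, since the event $n'>2n$ adds only $O(1/n)$. Each of the first seven tasks costs at most $2$. Summing over $t$ gives

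$$\mathbb E\mathbf R_{out}\le C\big(N/T+\Psi/\sqrt T\big).$$

For $T\ge N^3$, we have $N/T\le1/\sqrt{NT}\le\Psi/\sqrt T$.

*Lower bound.* Take either pair in Proposition 1, with binary entries $I_{t,i}$. Choose $\theta^{(0)},\theta^{(1)}\in\Theta$ at distance $\sqrt2$. Let every loss of task $(t,i)$ be $G\|\theta-\theta^{(I_{t,i})}\|$. Under hypothesis $h$, the spread is $V_h=\sqrt{p_h(1-p_h)}$.

Given the instance and the past, a choice $(\phi,v)$ has expected excess at least $(v-V_h)^2/v\ge0$. Minimizing the sum over $v>0$ gives

$$\sum_{h=0}^1\frac{(v-V_h)^2}v\ge2\sqrt{2(V_0^2+V_1^2)}-2(V_0+V_1)\ge\frac{(V_1^2-V_0^2)^2}{8V_1^3}\ge\frac{(p_1-p_0)^2}{32\,p_1^{3/2}},$$

where the last step uses $p_1\le1/4$. Apply (F4) to each choice and average over agents and tasks. By (12), some instance satisfies

$$\mathbb E\mathbf R_{out}\ge\frac c{\sqrt T}\cdot\frac{(\lambda_1-\lambda_0)^2}{\lambda_1^{3/2}}.$$

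For the first pair, this has order $1/\sqrt{NT}$. For the second, it has order $k^2/(N^2K^{7/2}\sqrt T)$, with $K=O(\ln N)$. The larger of the two is at least $c\Psi/\sqrt T$. ∎
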